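# Manipulating Continuous Thiele's Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Continuous Thiele's Rule divides a public budget so as to maximize $\sum_i f(\pi^i)$, where $\pi^i$ is the overlap of the outcome with agent $i$'s ideal distribution. No such rule is strategyproof. We ask how the profit from lying depends on $f$. For any fixed, constant Inequality Aversion $\lambda\ne1$, we show that the incentive ratio is $\Theta(n^{|1-1/\lambda|})$ with $n$ agents and arbitrarily many alternatives, and $m^{(|1-1/\lambda|/2+o(1))m}$ with $m$ alternatives and arbitrarily many agents. When both numbers are unrestricted, we determine for every $f$, up to closure, which pairs of truthful and manipulated satisfaction occur. In particular, the worst-case additive gain then tends to the entire budget as $\lambda\to0$, although the utilitarian rule at $\lambda=0$ is strategyproof.

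## 1 Introduction

In distribution aggregation, each of $n$ agents proposes a division of a public resource among $m$ alternatives, and a rule selects a single division. Under $\ell_1$ preferences, an agent's satisfaction is the part of her proposal that gets funded. Wagner and Meir [12] introduced the *Continuous Thiele's Rules* (CTRs) for this model. They arranged these rules on a scale by their *Inequality Aversion* $\lambda$, which runs from the utilitarian rule at $0$, through the Nash Product Rule at $1$, to the egalitarian rule at $\infty$.

### 1.1 Inequality Aversion And Incentives

The guarantees in [12] tell a planner what a position on this scale costs in welfare and in fairness. We ask what it costs in incentives: *how much more can a liar gain once the planner moves away from the Nash rule?*

The utilitarian rule, with suitable tie-breaking, is strategyproof [7, 8], while no CTR is [12]. Wagner and Meir close by suggesting that an agent's strategic influence might be bounded in terms of Inequality Aversion. One might expect the profit from lying to grow with $\lambda$. We find instead that it is governed by $|1-1/\lambda|$, and that moving away from the Nash rule is costly in either direction.

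#### 1.1.1 Contribution

The *incentive ratio* is the supremum of the factors by which one agent can raise her satisfaction by misreporting. We prove the following.

- For every CTR, with $n$ and $m$ unrestricted, a single inequality describes the closure of the set of pairs (truthful satisfaction, manipulated satisfaction) (Theorem 5).
- If Inequality Aversion stays between $1$ and $\lambda$, the incentive ratio is at most $1+\min(n,\,m^{m/2}/2^{m-1})^{|1-1/\lambda|}$ (Theorem 7). In particular, it is bounded for fixed $m$, however many agents there are.
- For constant Inequality Aversion $\lambda\neq 1$, the exponent of $m$ is asymptotically tight when $n$ is unrestricted (Theorem 8). The dependence on $n$ is tight up to a factor depending on $\lambda$ when $m$ is unrestricted (Theorem 9).

### 1.2 Related Work

The closest work is by Aziz, Lederer and Vollen [2]. They prove that the Nash rule has incentive ratio at most $2$ for all concave utilities, which include ours. For approval ballots, they show that every additively separable, strictly concave welfare maximizer has ratio at least $2$, and they note that nearly utilitarian rules therefore cannot beat the Nash rule. They also show that the egalitarian rule has ratio $\Theta(m)$. Their lower bound of $2$ does not separate any concave welfare maximizer from the Nash rule. We give the separation and its rate of growth.

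The incentive ratio originates in Fisher markets [5], and Nash welfare also has ratio $2$ in cake cutting [3]. Under $\ell_1$ preferences, strategyproofness is incompatible with efficiency and proportionality taken together [4]. Welfare guarantees of concave maximizers for approval ballots are studied in [11].

Two techniques come from elsewhere. Decomposing the difference of two optima into sign-compatible directions, bounded by subdeterminants, is the method of proximity theorems [6, 10]. The lower bound in $m$ uses the ill-conditioned $0/1$ matrices of Alon and Vũ [1], which build on a construction of Håstad [9].

## 2 Preliminaries

An *allocation* is a point of $\Delta^m=\{z\in\mathbb R^m_+:\sum_jz_j=1\}$. For a vector $z$ and $S\subseteq[m]$, write $z(S)=\sum_{j\in S}z_j$, $|z|=z([m])$ and $S^c=[m]\setminus S$. The coordinatewise minimum and maximum of $x,y$ are $x\cap y$ and $x\cup y$. An agent with ideal $p\in\Delta^m$ has *satisfaction*
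$$\pi^p_z=|p\cap z|=\min_{S\subseteq[m]}\big(z(S)+p(S^c)\big),\tag{1}$$
which is concave in $z$. We write $\pi^i_z$ for agent $i$. An agent is *single-minded* if her ideal is a unit vector.

Throughout, $f:(0,1]\to\mathbb R$ is increasing, strictly concave and twice differentiable. The values $f(0)$ and $f'(0)$ are limits, possibly infinite. The rule $T_f$ returns a maximizer of $\sum_if(\pi^i_z)$. All our results hold for every way of breaking ties.

Two facts will be used freely. First, by strict concavity, all optimal allocations give each reported ideal the same satisfaction. Second, if $f'(0)=\infty$ then these satisfactions are positive, as otherwise a small step towards the uniform allocation would increase the objective.

The *Inequality Aversion* of $f$ is $IAV_f(t)=-tf''(t)/f'(t)$. (This is the quantity used in the proofs of [12], whose displayed definition interchanges the derivatives.) For $\lambda>0$, we write $T_\lambda$ for the rule with $f'(t)=t^{-\lambda}$, which has $IAV_f\equiv\lambda$. The Nash rule is $T_1$.

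### 2.1 Measures of Manipulability

**Definition 1.** Fix the reports of all agents but one, whose true ideal is $p$. Let $x$ be the outcome when she reports $p$, and $y$ the outcome when she reports $q$. Write
$$u=\pi^p_x,\qquad v=\pi^p_y,\qquad \hat v=\pi^q_y .$$
This is a *manipulation* if $v>u$.

- The *incentive ratio* $\mathbf{IR}_f(n,m)$ is the supremum of $v/u$ over manipulations with at most $n$ agents and at most $m$ alternatives, or $1$ if there are none. The argument $\infty$ means no restriction.
- The *additive gain* $\mathbf{AG}_f$ is the supremum of $v-u$ over all manipulations.
- A pair $(u,v)$ with $0<u<v\le1$ is *attainable* if it is a limit of pairs that arise from manipulations.

For $T_\lambda$ we use the subscript $\lambda$.

## 3 Truthful and Manipulated Outcomes

### 3.1 Optimal allocations

We begin with two consequences of optimality. The first concerns individual shares.

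**Lemma 1.** *Let $x$ be optimal for $n$ agents. If $IAV_f\ge1$, then $\pi^i_x\ge1/n$ for all $i$. If $IAV_f\le1$, then $f'(\pi^i_x)\le nf'(1)$ for all $i$.*

*Proof.* Move a fraction $t$ of the way from $x$ to the ideal of $i$. Each agent $k$ keeps at least $(1-t)\pi^k_x$, and $i$ gets at least $(1-t)\pi^i_x+t$. Letting $t\to0$, optimality gives
$$f'(\pi^i_x)\le\sum_k\pi^k_xf'(\pi^k_x).$$
If $IAV_f\le1$, then $tf'(t)$ is nondecreasing, so the sum is at most $nf'(1)$. If $IAV_f\ge1$, then $tf'(t)$ is nonincreasing. Taking $i$ to be a least satisfied agent, the sum is at most $n\pi^i_xf'(\pi^i_x)$, so $\pi^i_x\ge1/n$. ∎

The second consequence compares the two outcomes of a manipulation without reference to the other agents.

**Notation 2.** Given a manipulation, let $d=y-x$. Let $C$ be the cone of all $g\in\mathbb R^m$ such that, for every $S\subseteq[m]$, either $g(S)=0$ or $g(S)d(S)>0$.

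**Lemma 2.** *For every manipulation there are $P,Q\subseteq[m]$ with $v-u\le d(P)$, $\ 0<d(Q)\le\hat v$, and*
$$f'(u)\,g(P)\le f'(\hat v)\,g(Q)\qquad\text{for all }g\in C.\tag{2}$$

*Proof.* Fix $g\in C$ and a small $t>0$, and put $x'=x+tg$ and $y'=y-tg$. For every $S$, both $x'(S)$ and $y'(S)$ lie between $x(S)$ and $y(S)$. In particular, $x'$ and $y'$ are allocations.

For any ideal $r$, concavity of $\min(r_j,\cdot)$ in each coordinate gives
$$\pi^r_{x'}+\pi^r_{y'}\ge\pi^r_x+\pi^r_y .$$
By (1), we also have $\min(\pi^r_{x'},\pi^r_{y'})\ge\min(\pi^r_x,\pi^r_y)$. Since $f$ is increasing and concave, these two inequalities imply
$$f(\pi^r_{x'})+f(\pi^r_{y'})\ge f(\pi^r_x)+f(\pi^r_y).$$
Sum this over the other agents. Since $x$ is at least as good as $x'$ under report $p$, and $y$ is at least as good as $y'$ under report $q$, we obtain
$$f(\pi^p_{x'})+f(\pi^q_{y'})\le f(u)+f(\hat v).\tag{3}$$
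Define
$$P=\{j:d_j>0,\ p_j>x_j\}\cup\{j:d_j<0,\ p_j\ge x_j\},$$
$$Q=\{j:d_j>0,\ q_j\ge y_j\}\cup\{j:d_j<0,\ q_j>y_j\}.$$
For small $t$ we have $\pi^p_{x'}=u+tg(P)$ and $\pi^q_{y'}=\hat v-tg(Q)$. Thus (3) yields (2) as $t\to0$.

Finally, take $g=d$. Concavity of satisfaction gives $v-u\le d(P)$ and $d(Q)\le\hat v-\pi^q_x\le\hat v$. Since $u<1$, we have $f'(u)>0$, so (2) forces $d(Q)>0$. ∎

### 3.2 Confining the outcome

In our lower bounds, most agents serve to hold the outcome near a line along which they are indifferent. The manipulator and a group of *opponents* then determine the position on that line.

**Example 3.** Let $m=4$. For each of $\{1,3\},\{1,4\},\{2,3\},\{2,4\}$, take $N$ agents whose ideal is uniform on that set. As $N\to\infty$, they force the outcome of $T_\lambda$ towards the form $\frac12(t,t,1-t,1-t)$. Add $R$ opponents with ideal $(0,0,\frac12,\frac12)$, and one last agent. In the limit, her reports $(1,0,0,0)$ and $(\frac12,\frac12,0,0)$ lead respectively to
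$$\frac t{1-t}=2^{1-1/\lambda}R^{-1/\lambda}\qquad\text{and}\qquad\frac t{1-t}=R^{-1/\lambda}.$$
With either true ideal, her satisfaction is proportional to $t$. So it pays to feign broad interests when $\lambda<1$, and narrow interests when $\lambda>1$. For large $R$, the factor gained approaches $2^{|1-1/\lambda|}$.

**Definition 3.** Given allocations $x\ne y$, a set $S$ is *balanced* if $x(S)=y(S)$, $\ (x\cup y)(S)\le1$ and $(x\cup y)(S^c)\le1$.

**Lemma 4.** *Let $x\neq y$ be allocations and $z^t=x+t(y-x)$. Suppose that every allocation $z$ with $z(S)=x(S)$ for all balanced $S$ equals $z^t$ for some $t\ge0$. Let $\Psi(z)$ be the sum of $f(\pi^i_z)$ over a group of opponents. Suppose that, on $0\le t\le1$,*

- *$\Psi(z^t)+f(\pi^p_{z^t})$ is strictly decreasing, and*
- *$\Psi(z^t)+f(\pi^q_{z^t})$ is strictly increasing.*

*Then there is a sequence of profiles of the other agents along which the outcome under report $p$ tends to $x$, and the outcome under report $q$ tends to some $z^t$ with $t\ge1$.*

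*Proof.* Balanced sets are closed under complement, and are nonempty because $|x\cup y|>1$. For each balanced $S$ with $x(S)\le\frac12$, create two agents.

The first puts mass $2x(S)$ on $S$, coordinatewise at least $x\cup y$. She puts mass $1-2x(S)$ on $S^c$, coordinatewise at most $x\cap y$. This is possible because $(x\cup y)(S)\le2x(S)$ and
$$(x\cap y)(S^c)=2-2x(S)-(x\cup y)(S^c)\ge1-2x(S).$$
The second puts all her mass on $S^c$, coordinatewise at least $x\cup y$.

In any allocation $z$, their satisfactions are at most $z(S)+1-2x(S)$ and $1-z(S)$. On the segment from $x$ to $y$, both equal $1-x(S)$. By strict concavity, the pair contributes at most $2f(1-x(S))$, and equality requires $z(S)=x(S)$.

Let $H$ be the total contribution of all pairs, and let $E$ be its set of maximizers. Then $E$ contains the segment and is contained in $\{z^t:t\ge0\}$.

Take the opponents and $N$ copies of every pair. For either report, the rule maximizes $NH+\Phi$, where $\Phi$ is $\Psi$ plus the term of that report. The function $\Phi$ is bounded above, continuous as a map into $[-\infty,\infty)$, and finite somewhere on $E$. An optimum $z$ therefore satisfies $H(z)\ge\max H-O(1/N)$ and $\Phi(z)\ge\max_E\Phi$. Hence every limit point as $N\to\infty$ maximizes $\Phi$ over $E$.

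By the hypotheses and concavity, that maximizer is $x$ under report $p$, and has $t\ge1$ under report $q$. Pass to a convergent subsequence. ∎

## 4 Inequality Aversion vs. Manipulability

### 4.1 Attainable Gains

Our first theorem covers all CTRs, with no restriction on the size of the profile.

**Definition 4.** For $t>0$, let $M_f(t)=\sup\{wf'(w):0<w\le\min(1,t)\}$.

The function $M_f$ is nondecreasing, and is either continuous or identically infinite.

**Theorem 5.** *A pair $0<u<v\le1$ is attainable under $T_f$ if and only if*
$$f'(u)\,(v-u)\le M_f(2-u-v).\tag{4}$$

*Proof.* **Necessity.** Given a manipulation, let $w=d(Q)$. Lemma 2 gives
$$f'(u)(v-u)\le f'(\hat v)w\le f'(w)w.$$
Moreover, $w\le\sum_j\max(d_j,0)=1-|x\cap y|$. Summing $\min(p_j,x_j)+\min(p_j,y_j)\le p_j+\min(x_j,y_j)$ over $j$ gives $u+v\le1+|x\cap y|$. Hence $w\le\min(1,2-u-v)$. This proves (4), which is preserved under limits.

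**Sufficiency.** Lowering $v$ slightly makes (4) strict. So it suffices to treat rational $0<u<v<1$ that satisfy (4) strictly. Choose positive rationals $w,\delta$ and a real $c$ with
$$f'(u)(v-u)<c<wf'(w),\qquad\max(v-u,w)<\delta<\min(1,2-u-v).$$
Let $K$ be a large even multiple of a common denominator of $u,v,w,\delta$. The alternatives form three classes $X,Y,Z$, of sizes $\delta K,\ \delta K,\ (1-\delta)K$. Let $x$ be uniform on $X\cup Z$, and $y$ uniform on $Y\cup Z$.

Every $S$ with $x(S)=y(S)=\frac12$ is balanced. Suppose that an allocation $z$ gives mass $\frac12$ to all these sets. Consider sets that contain half of each class. Swapping two elements of one class shows that $z$ is constant on each class, with values $z_X,z_Y,z_Z$. Replacing one element of $Z$ by one of $X$ and one of $Y$ shows that $z_X+z_Y=z_Z$. Since $|z|=1$, we get $z_Z=1/K$. Thus $z=z^t$ for some $t\in[0,1]$.

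Put $o=\min(u,1-\delta)$. Let $p$ be uniform on a set consisting of $oK$ elements of $Z$, $(u-o)K$ of $X$ and $(v-o)K$ of $Y$. The choice of $\delta$ gives $v-o\le\delta$ and $u+v-o\le1$, so this set exists and has at most $K$ elements. Let $q$ be uniform on $wK$ elements of $Y$. Then
$$\pi^p_{z^t}=u+t(v-u),\qquad\pi^q_{z^t}=tw .$$
On $[0,1]$, the slope of $f(\pi^p_{z^t})$ is at most $f'(u)(v-u)$, and that of $f(\pi^q_{z^t})$ is at least $wf'(w)$.

Take $\lceil cK/f'(1-\delta)\rceil$ opponents, each uniform on $Z$ together with one element of $X$. Each has satisfaction $1-\delta+(1-t)/K$. So the slope of $\Psi(z^t)$ tends to $-c$, uniformly in $t$, as $K\to\infty$. For large $K$, Lemma 4 applies. The manipulated outcomes tend to $y$, because $z^t$ is not an allocation for $t>1$. Hence $(u,v)$ is attainable. ∎

**Corollary 6.**

1. *Under the Nash rule, a pair is attainable exactly when $v\le2u$. All these pairs are attainable under every CTR.*
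2. *$\mathbf{IR}_f(\infty,\infty)$ is finite if and only if $tf'(t)$ lies between two positive constants on $(0,\frac12]$.*
3. *The additive gain of $T_\lambda$ is as follows.*

| $\lambda$ | $(0,\frac1e]$ | $(0,\frac23)$ | $[\frac23,1]$ | $(1,\infty)$ |
|---|---|---|---|---|
| $\mathbf{AG}_\lambda$ | $\ge1-2\lambda\ln\frac1\lambda$ | $>\frac12$ | $=\frac12$ | $=1$ |

*Proof.* (1) We have $M_{\ln}\equiv1$. For any $f$ and $v\le2u$, take $w=v-u\le u$ in the definition of $M_f$.

(2) Suppose $tf'(t)$ is so bounded. Then $f'(0)=\infty$, so $u>0$. We have $v/u\le1+M_f(1)/(uf'(u))$ for $u\le\frac12$, and $v/u\le2$ otherwise. Conversely, if $tf'(t)$ is unbounded, then all pairs are attainable. If its infimum on $(0,\frac12]$ is $0$, then $uf'(u)\to0$ along a sequence $u\to0$. For each $R>1$, the pairs $(u,Ru)$ eventually satisfy (4).

(3) For $\lambda>1$ we have $M_f\equiv\infty$. For $\lambda\le1$, writing $\omega=v-u$, condition (4) becomes
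$$\omega\le u^\lambda\min(1,2-2u-\omega)^{1-\lambda}.$$
The pair $(\frac12,1)$ satisfies it. A gain $\omega>\frac12$ requires $u<\frac12$ and $\psi(u):=u^\lambda(\frac32-2u)^{1-\lambda}>\frac12$. The function $\psi$ increases up to $3\lambda/4$ and then decreases, and $\psi(\frac12)=\frac12$. So such a gain is impossible for $\lambda\ge\frac23$. For $\lambda<\frac23$, it is possible with $u$ slightly below $\frac12$.

Finally, let $\lambda\le1/e$ and $\varepsilon=\lambda\ln(1/\lambda)\in[\lambda,1/e]$. Then $\varepsilon^\lambda\ge\lambda^\lambda=e^{-\varepsilon}\ge1-2\varepsilon$, so $(\varepsilon,1-\varepsilon)$ is attainable. ∎

### 4.2 Approximate Strategyproofness

By Corollary 6, the incentive ratio of $T_\lambda$ is unbounded for every $\lambda\neq1$. We now show that bounding either $n$ or $m$ is enough to bound it.

**Definition 5.** Let $D_k$ be the largest determinant of a $k\times k$ matrix with entries in $\{0,1\}$. Let $\chi_k$ be the largest absolute value of an entry in the inverse of an invertible such matrix.

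Hadamard's bound gives $D_{m-1}\le m^{m/2}/2^{m-1}$. Alon and Vũ [1] proved that $\chi_k=k^{(1/2+o(1))k}$.

**Theorem 7.** *Let $\lambda>0$ and $m\geq 2$, and suppose that $IAV_f$ lies between $1$ and $\lambda$ on all of $(0,1]$. Then*
$$\mathbf{IR}_f(n,m)\le1+\min(n,D_{m-1})^{|1-1/\lambda|}.$$

*Proof.* Fix a manipulation. Here $f'(0)=\infty$, so $u>0$. For $s\in(0,1]$,
$$\ln\frac{f'(s)}{f'(u)}=\int_s^u\frac{IAV_f(t)}t\,dt=\eta\ln\frac us$$
for some $\eta$ between $1$ and $\lambda$. Consequently, for $\rho>0$,
$$\rho f'(u)\le f'(s)\quad\Longrightarrow\quad\frac{\rho s}u\le\rho^{1-1/\eta}\le\max(1,\rho^{1-1/\lambda}).\tag{5}$$

**The bound in $n$.** Lemma 2 gives $f'(u)(v-u)\le\hat vf'(\hat v)$.

If $\lambda\ge1$, apply (5) with $s=\hat v$ and $\rho=(v-u)/\hat v$. Lemma 1, applied to the misreported profile, gives $\rho\le n$.

If $\lambda<1$, then $\hat vf'(\hat v)\le f'(1)$, so $v-u\le\rho:=f'(1)/f'(u)$. Lemma 1 gives $\rho\ge1/n$, and we apply (5) with $s=1$.

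In both cases $(v-u)/u\le n^{|1-1/\lambda|}$.

**The bound in $m$.** The cone $C$ is polyhedral and lies in an orthant. So $d$ is a sum of vectors on extreme rays of $C$. Each such vector $g$ spans the solutions of $m-1$ independent equations
$$g([m])=g(S_1)=\dots=g(S_{m-2})=0.$$
Up to a nonzero factor independent of $S$, the number $g(S)$ is therefore the determinant whose rows are the indicator vectors of $[m],S_1,\dots,S_{m-2},S$. In all rows but the first, replace any set containing alternative $1$ by its complement. This affects only the sign. Expanding along the first column leaves a $0/1$ determinant of order $m-1$. Thus the absolute values of any two nonzero subset sums of $g$ differ by a factor of at most $D_{m-1}$.

Since $d(P),d(Q)>0$, every summand has $g(P),g(Q)\ge0$. By (2), $g(P)>0$ implies $g(Q)>0$. Let $\rho$ be the largest ratio $g(P)/g(Q)$ among summands with $g(P)>0$. Then
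$$D_{m-1}^{-1}\le\rho\le D_{m-1},\qquad\rho f'(u)\le f'(\hat v),\qquad v-u\le d(P)\le\rho\,d(Q)\le\rho\hat v .$$
Applying (5) with $s=\hat v$ gives $(v-u)/u\le D_{m-1}^{|1-1/\lambda|}$. ∎

At $\lambda=1$ this recovers, for overlap utilities, the bound of $2$ from [2].

### 4.3 The Number of Alternatives

The determinant in Theorem 7 reflects a real effect. The other agents can tie two alternatives together so that one moves enormously faster than the other.

**Theorem 8.** *For $\lambda>0$ and $m\ge5$, we have $\mathbf{IR}_\lambda(\infty,m)\ge1+\chi_{m-4}^{|1-1/\lambda|}$. Consequently, for fixed $\lambda\ne1$ and $m\to\infty$,*
$$\mathbf{IR}_\lambda(\infty,m)=m^{\left(\frac12|1-1/\lambda|+o(1)\right)m}.$$

*Proof.* Let $k=m-4$. Take an invertible $k\times k$ matrix $A$ with $0/1$ entries, and indices $i,j$, such that $h=A^{-1}e_i$ has $|h_j|=\chi_k$. Put
$$g=(h_1,\dots,h_k,\,-1,\,1,\,-h_j,\,\theta),$$
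where $\theta$ makes $g([m])=0$. Then $g$ sums to zero on each of these sets:

- the support of each row of $A$, with $k+1$ added for row $i$;
- $\{k+1,k+2\}$, $\ \{j,k+3\}$ and $[m]$.

A vector that sums to zero on all these sets is determined by its coordinate $k+1$, and so is a multiple of $g$.

Two distinct coordinates of $g$ equal $1$ and $\chi_k$. Name them $\alpha,\beta$ so that $\rho=g_\alpha/g_\beta$ satisfies $\rho^{1-1/\lambda}=\chi_k^{|1-1/\lambda|}$. Let $p$ and $q$ be single-minded on $\alpha$ and $\beta$, respectively. Fix $\tau$ with $0<\tau g_\beta<\rho^{-1/\lambda}$.

For small $s>0$, let $x$ give $s$ to $\alpha$ and divide $1-s$ equally among $J=\{l:g_l\le0\}$. Let $y=x+s\tau g$, which is an allocation.

If $g(S)=0$ and $S\ne\emptyset,[m]$, then both $S$ and $S^c$ meet $J$. Each therefore has mass at most $1-1/m+O(s)$ under $x\cup y$, so $S$ is balanced. An allocation that agrees with $x$ on balanced sets thus has the form $z^t$, and $t\ge0$ because $x_\beta=0$.

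On $[0,1]$, the slope of $f(\pi^p_{z^t})$ is at most $c_1s^{1-\lambda}$, and that of $f(\pi^q_{z^t})$ is at least $c_2s^{1-\lambda}$, where
$$c_1=\tau g_\alpha<(\tau g_\beta)^{1-\lambda}=c_2 .$$
An opponent single-minded on $k+1$ contributes slope $-(c_3+o(1))s$, uniformly as $s\to0$, where $c_3=\tau|J|^\lambda$. Fix $c\in(c_1,c_2)$ and take $\lceil cs^{-\lambda}/c_3\rceil$ such opponents. Their total slope is $-(c+o(1))s^{1-\lambda}$, so Lemma 4 applies for small $s$. It gives
$$\mathbf{IR}_\lambda(\infty,m)\ge y_\alpha/x_\alpha=1+\tau g_\alpha.$$
Letting $\tau g_\beta$ increase to $\rho^{-1/\lambda}$ proves the lower bound. The asymptotic formula follows from Theorem 7 and the estimates after Definition 5. ∎

### 4.4 The Number of Agents

Lemma 4 uses arbitrarily many agents. To match Theorem 7 in $n$, we must confine the outcome much more economically.

**Theorem 9.** *For fixed $\lambda>0$ with $\lambda\ne1$,*
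$$\mathbf{IR}_\lambda(n,\infty)=\Theta\big(n^{|1-1/\lambda|}\big).$$

*Proof.* The upper bound is Theorem 7. Take $f(t)=t^{1-\lambda}/(1-\lambda)$ on $(0,\infty)$. All constants below, including a large integer $N$, depend only on $\lambda$. It suffices to construct, for every large $L$, a manipulation with $O(2^L)$ agents and $v/u=\Omega(2^{L|1-1/\lambda|})$.

Both constructions use a list of sets, called *blocks*, that covers every alternative equally often. Fix a reference allocation that gives mass $s_B>0$ to each block $B$. For an allocation $z$, put $\varepsilon_B=z(B)/s_B-1$. Equal coverage gives $\sum_Bs_B\varepsilon_B=0$.

The convex function $\varphi(\varepsilon)=f(1)+\varepsilon-f(1+\varepsilon)$ has $\varphi(0)=\varphi'(0)=0$, and $\varphi''\ge\lambda2^{-\lambda-1}$ on $(-1,1]$. With $\kappa=\lambda2^{-\lambda-2}$, it follows that
$$\sum_Bs_B^\lambda\big(f(s_B)-f(z(B))\big)=\sum_Bs_B\,\varphi(\varepsilon_B)\ge\kappa\sum_Bs_B\min(\varepsilon_B^2,1).\tag{6}$$

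**Case $\lambda>1$.** Let $K=2^L$ and $r=2^{\lfloor L/\lambda\rfloor}$. The alternatives are $a_k,b_k$ for $k\in\mathbb Z_K$. The blocks follow the de Bruijn graph:
$$\{a_k,b_k\},\quad\{b_k,a_{2k}\},\quad\{b_k,a_{2k+1}\}\qquad(k\in\mathbb Z_K).$$
They cover each alternative three times. For each block, take $N$ agents uniform on it. Partition the $b_k$ into groups of size $r$, and take one opponent uniform on each group. Let $p$ be uniform on all the $a_k$, and let $q$ be single-minded on $a_1$. There are $O(K)$ agents.

*Truthful outcome.* Give $\frac r{K(K+r)}$ to each $a_k$ and $\frac1{K+r}$ to each $b_k$. Block agents then have satisfaction $1/K$. The manipulator and every opponent have satisfaction $r/(K+r)$. The objective is differentiable at this point, and all its partial derivatives equal $3Nf'(1/K)+f'(r/(K+r))$. So the point is optimal, and
$$u=r/(K+r)\le K^{1/\lambda-1}.$$

*Manipulated outcome.* Compare $y$ with the uniform allocation, for which $s_B=1/K$. A block agent has satisfaction $s_B$ there, and at most $y(B)$ in $y$. In the uniform allocation, the report $q$ and the opponents contribute
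$$f\Big(\frac1{2K}\Big)+\frac Krf\Big(\frac r{2K}\Big)\ge-c_0K^{\lambda-1},\qquad c_0=\frac{2^{\lambda-1}(1+2^\lambda)}{\lambda-1}.$$
In $y$ they contribute at most $f(y_{a_1})$, because $f<0$. Optimality of $y$ and (6) with $z=y$ give
$$\kappa N\sum_B\min(\varepsilon_B^2,1)+\frac{(Ky_{a_1})^{1-\lambda}}{\lambda-1}\le c_0 .$$
Hence $Ky_{a_1}\ge c$ for a constant $c\in(0,1)$ independent of $N$. For $N>c_0/\kappa$, we also get $\sum_B\varepsilon_B^2\le c_0/(\kappa N)$.

We spread the bound on $y_{a_1}$ by the usual flow argument for effective resistance. For $k'\in\{2k,2k+1\}$,
$$Ky_{a_{k'}}-Ky_{a_k}=\varepsilon_{\{b_k,a_{k'}\}}-\varepsilon_{\{a_k,b_k\}} .$$
Start at $k=1$ and take $L-1$ uniformly random steps $k\to k'$. The endpoint $k^*$ is uniform on $\{K/2,\dots,K-1\}$. If $w_B$ is the probability that block $B$ is used, then
$$\sum_Bw_B^2\le\sum_{\ell\ge0}(2^{-\ell}+2^{-\ell-1})=3.$$
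By Cauchy–Schwarz, for a large enough constant $N$,
$$\mathbb E\,|Ky_{a_{k^*}}-Ky_{a_1}|\le\sum_Bw_B|\varepsilon_B|\le\sqrt{3c_0/(\kappa N)}\le c/2 .$$
Therefore
$$v=\sum_k\min(1/K,y_{a_k})\ge\tfrac12\,\mathbb E\min(1,Ky_{a_{k^*}})\ge c/4,$$
and $v/u=\Omega(K^{1-1/\lambda})$.

**Case $\lambda<1$.** There are levels $\ell=0,\dots,L$. Level $\ell$ has four alternatives $a_\ell,a'_\ell,b_\ell,b'_\ell$, each of *scale* $\sigma_\ell=2^{-\ell}\sigma$, where
$$\sigma=1/(12-7\cdot2^{-L})\in(\tfrac1{12},\tfrac18).$$
Write $\sigma(j)$ for the scale of alternative $j$. Let $z^t$ give $\sigma_\ell(1+t)$ to each of $a_\ell,a'_\ell$ and $\sigma_\ell(2-t)$ to each of $b_\ell,b'_\ell$, except that $a_L$ gets $\sigma_Lt$. Then $|z^t|=1$. The blocks are:

- at each level, the four pairs consisting of one $a$-alternative and one $b$-alternative;
- for $1\le\ell\le L$, the sets $\{a_\ell,a'_\ell,b_{\ell-1}\}$, $\{b_\ell,b'_\ell,a_{\ell-1}\}$ and $\{a'_{\ell-1},b'_{\ell-1}\}$;
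- for $\ell\in\{0,L\}$, an extra copy of each of $\{a_\ell,b_\ell\}$ and $\{a'_\ell,b'_\ell\}$.

Each alternative is covered four times. The mass $s_B=z^t(B)$ does not depend on $t$. It lies in $[2\sigma_\ell,3\sigma_\ell]$, where $\ell$ is the smallest level that meets $B$. Summing geometric series gives
$$\sum_Bs_B^\lambda=O(1),\qquad\sum_Bf(s_B)=O(1),\qquad\sum_B1/s_B=O(2^L).$$

Put $\mu=N2^L$. For each block $B$, take $\lfloor\mu s_B^\lambda\rfloor$ agents whose ideal is supported on $B$ and proportional to the scales. The scales in a block sum to at most $2\sigma<\frac14$, so this ideal exceeds $4\sigma(j)$ at every $j\in B$. Add one opponent single-minded on $b_0$. Let $p$ be single-minded on $a_L$, and $q$ on $a_0$. There are $O(2^L)$ agents.

*Both outcomes are near the line.* Let $z$ be optimal under either report, and compare it with $z^0$. Since $0\le f\le f(1)$ on $[0,1]$, the objective at $z$ is at most $\mu\sum_Bs_B^\lambda f(z(B))+2f(1)$. At $z^0$ it is at least $\sum_B(\mu s_B^\lambda-1)f(s_B)$. By (6),
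$$\sum_B\mu s_B\min(\varepsilon_B^2,1)\le c_0$$
for a constant $c_0$ independent of $N$. As $\mu s_B\ge N/6$, taking $N>6c_0$ forces all $|\varepsilon_B|<1$. Cauchy–Schwarz then gives
$$\sum_B|\varepsilon_B|\le\Big(c_0\sum_B\frac1{\mu s_B}\Big)^{1/2}\le\frac1{30}$$
for a large enough constant $N$.

Let $t=z_{a_L}/\sigma_L$ and $\eta_j=(z_j-z^t_j)/\sigma(j)$, so that $\eta_{a_L}=0$. A pair block $B=\{j,k\}$ gives $|\eta_j+\eta_k|\le3|\varepsilon_B|$. The block $B=\{a_\ell,a'_\ell,b_{\ell-1}\}$ gives
$$\big|\eta_{b_{\ell-1}}+\tfrac12(\eta_{a_\ell}+\eta_{a'_\ell})\big|\le3|\varepsilon_B| .$$
Starting from $a_L$, reach the rest of its level through three pair blocks. Then reach $b_{L-1}$ through the triple, and repeat down to level $0$. Each step uses a new block $B$ and raises the largest $|\eta_j|$ seen so far by at most $3|\varepsilon_B|$. Hence $|\eta_j|\le\frac1{10}$ for all $j$.

Since $z_{b_0}\ge0$, we have $t\le2.1$, and so $z_j\le3.2\,\sigma(j)$ for all $j$. Small feasible moves from $z$ along $\pm g$, where $g=z^1-z^0$, therefore leave every block agent's satisfaction unchanged.

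*Truthful outcome.* All $a$-coordinates are positive, including $z_{a_L}=u$, so moving along $-g$ is feasible. Optimality gives $\sigma_Lu^{-\lambda}\ge\sigma z_{b_0}^{-\lambda}\ge\sigma$. Thus $u\le2^{-L/\lambda}$.

*Manipulated outcome.* Suppose $t<\frac14$. Then all $b$-coordinates are positive, and $z_{a_0}<1.35\,\sigma<1.65\,\sigma<z_{b_0}$. Moving along $g$ would increase $f(z_{a_0})+f(z_{b_0})$, contradicting optimality. So $v=\sigma_Lt\ge2^{-L}/48$, and $v/u\ge2^{L(1/\lambda-1)}/48$. ∎

## 5 Discussion

The welfare and egalitarian guarantees of [12] improve towards opposite ends of the Inequality Aversion scale. Worst-case incentives single out its middle. Among the rules $T_\lambda$, only the Nash rule has an incentive ratio bounded independently of the size of the profile. A planner who cares about additive gains has more room, since she can lower $\lambda$ as far as $2/3$ without increasing the worst case.

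The rules at the two ends of the scale are poor guides to the rules inside it. The utilitarian rule is strategyproof. The egalitarian rule guarantees each agent $1/m$, so its ratio is at most $m$. Yet for every fixed $\lambda\in(0,\infty)$ other than $1$, the ratio of $T_\lambda$ is superexponential in $m$ when $n$ is unrestricted.

These are worst-case statements, and by Theorem 7 a superexponential ratio requires superexponentially many agents. We have established tightness in $n$ and in $m$ separately. The joint behaviour of $\mathbf{IR}_\lambda(n,m)$ remains open.
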